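# Worst case subspace recovery for low rank & jointly sparse matrices below $2r$ measurements per frame

Claude

*Autonomous unpublished manuscript*

***Abstract:*** **We ask when one fixed set of noiseless column-wise measurements determines the column space of every complex matrix of rank $r\ge2$ that has at most $k>r$ nonzero rows and in which any $t$ columns (frames) have rank $r$. The case $t=r$ is the spark hypothesis of Biswas et al. For $k\ge2r$, generic measurement matrices need $m\ge 2r$ measurements per frame, however many frames there are. We show that an explicit staircase scheme works down to $m=r+1$, and we prove lower bounds for arbitrary measurement matrices. For known support, fixed $r,k$ and $r<m\le 3r/2$, the least number of frames is $t\lceil (k-r)/(m-r)\rceil+O(1)$ as $t\to\infty$. For known support, $m=r+1$ and $t>r\binom{k-r}{2}$, it is exactly $t(k-r)+r\binom{k-r}{2}$, and every optimal scheme is a staircase. For $t=r$ our bounds are tight in special cases but leave a gap in general.**

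## I. Introduction

In dynamic MRI each measurement depends on a single frame, that is, on one column of a low rank and jointly sparse matrix $\mathbf X$. Biswas, Poddar, Dasgupta, Mudumbai and Jacob [1] apply $r$ common measurements to all frames, and further measurements to clusters of $r$ frames. Assuming ${\rm spark}(\mathbf X)=r+1$, they arrive at $r+2kr/N$ measurements per frame for $N$ frames; see also [2]. This count is for a given $\mathbf X$ and almost every common matrix. Their worst case condition needs $k$ common measurements, and the worst case scheme of [3] begins by recovering $r$ frames in full.

We study how much of the small count survives when one scheme must serve every matrix. With $m<k$ measurements per frame some frame can always be lost. The goal is therefore the column space, which gives the support and the spatial basis functions.

Guarantees for random column-wise sensing [4] concern a fixed incoherent matrix. Worst case guarantees usually exclude differences of rank $2r$ from the null space [5]. In our setting the subspace designs of Guruswami and Kopparty [6], sharpened in [7], do this when $m\ge2r$. The closest work below $2r$ is by Pimentel-Alarcón, Boston and Nowak [8]. They show that $k-r$ suitable patterns of $r+1$ entries, each repeated on $r$ generic columns, determine *almost every* $r$-dimensional subspace of $\mathbb R^k$. We know of no earlier bounds for arbitrary schemes that must handle *every* matrix when $r<m<2r$.

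We replace the spark hypothesis by the more general assumption that any $t$ frames have rank $r$. The cost then changes its form at $m=2r$. From $2r$ upwards, $t+O(rk)$ frames suffice. Below $2r$, the number of frames grows like the product $tk$ for fixed $r$. Our main result, Theorem 3, gives the exact number at $m=r+1$ for known support and large $t$, and identifies the structure of the optimal schemes.

## II. Proposed Approach

Fix $2\le r<k\le n$ and $r\le t\le N$. A matrix $\mathbf X\in\mathbb C^{n\times N}$ is *admissible* if it has rank $r$, it has at most $k$ nonzero rows, and any $t$ of its columns have rank $r$. A *design* measures
$$\mathbf y_i=\mathbf A_i\mathbf x_i,\qquad \mathbf A_i\in\mathbb C^{m\times n},\quad i=1,\dots,N.$$
It *identifies* if admissible matrices with equal measurements always have equal column spaces. Let $N^*$ be the least $N$ for which an identifying design exists. Known support is the case $n=k$. We write
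$$e=m-r,\qquad \kappa=k-r,\qquad M=\min(n,2k).$$

### A. Recovery of the column subspace

Let $\mathbf C\in\mathbb C^{M\times n}$ be the identity if $n\le 2k$, and the first $2k$ rows of the DFT otherwise. It is injective on $k$-sparse vectors. It therefore suffices to find the column space $U$ of $\mathbf Z=\mathbf C\mathbf X$.

Regard $\mathbf z\in\mathbb C^h$ as a polynomial of degree less than $h$, and put
$$\mathbf D_s(\tau)\mathbf z=\big(z(\tau),z'(\tau),\dots,z^{(s-1)}(\tau)\big).$$
The next lemma is the Wronskian argument of [6], with the constant of [7].

**Lemma 1.** *If $W\subseteq\mathbb C^h$ has dimension $d\le s$, then*
$$\sum_\tau\dim\big(W\cap\ker\mathbf D_s(\tau)\big)\le \frac{d(h-d)}{s-d+1}.$$

*Proof.* Up to a scalar, the Wronskian of a basis of $W$ does not depend on the basis. A basis with distinct degrees shows that it is nonzero and has degree at most $d(h-d)$. Each basis vector in $\ker \mathbf D_s(\tau)$ contributes a column that vanishes to order at least $s-d+1$ at $\tau$. ∎

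Let $e\ge1$, $p=\lceil (M-r)/e\rceil$ and $h_l=\min(r+le,M)$. The *staircase design* has stages $l=1,\dots,p$. Stage $l$ has $t+re(l-1)$ frames with distinct nodes $\tau_i$, and frame $i$ of that stage measures
$$\mathbf y_i=\begin{bmatrix}\mathbf D_r(\tau_i)\,\mathbf z_i[1:h_{l-1}]\\ \mathbf z_i[h_{l-1}+1:h_l]\end{bmatrix}.\tag{1}$$
The top $r$ rows replace the common rows used in [1] and [8]. They now vary from frame to frame and cover all coordinates learned so far.

**Theorem 1.** *For $m>r$ the staircase design identifies. Hence $N^*\le tp+re\binom p2$.*

*Proof.* Let $U_l$ be the projection of $U$ onto its first $h_l$ coordinates. Suppose we know an $r$-dimensional subspace of $\mathbb C^{h_{l-1}}$ containing $U_{l-1}$. For $l=1$ this is $\mathbb C^r$.

By Lemma 1, $\mathbf D_r(\tau_i)$ is injective on this subspace for all but $re(l-1)$ frames of stage $l$. For at least $t$ frames, (1) therefore determines $\mathbf z_i[1:h_l]$. These vectors span $U_l$. Extend $U_l$ to dimension $r$ if necessary, and continue up to $U_p=U$. ∎

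For comparison, let $m\ge2r$ and $\mathbf A_i=\mathbf D_m(\tau_i)\mathbf C$ with distinct nodes. By Lemma 1, two admissible matrices with equal measurements differ in at most $2rM/(m-2r+1)$ frames. Any $t$ frames on which they agree span both column spaces. Thus
$$N^*\le t+\frac{2rM}{m-2r+1}\qquad(m\ge 2r).\tag{2}$$

### B. Subspace aware recovery of the frames

Measure all frames beyond the staircase by $\mathbf D_r(\tau_i)\mathbf C$, with distinct nodes. Once $U$ is known, Lemma 1 recovers all but $r(M-r)$ of them. For fixed $t$, the average number of measurements per frame then tends to $r$ as $N\to\infty$, and the number of lost frames stays bounded.

Some loss is unavoidable when $m<k$. Take a nonzero $k$-sparse $\mathbf v\in\ker \mathbf A_1$, and generic columns in an $r$-dimensional space that contains $\mathbf v$ and is supported on $k$ coordinates. Adding $\mathbf v$ to the first column gives another admissible matrix with the same measurements.

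### C. Effect of sampling pattern

For all lower bounds we restrict to matrices supported on the first $k$ rows. Let $E$ be the dual of $\mathbb C^k$. Let $R_i\subseteq E$ and $K_i\subseteq\mathbb C^k$ be the row space and kernel of the restricted $\mathbf A_i$.

We use the defect form of Rado's theorem [9]. If $L_i$, $i\in I$, are finitely many subspaces, then generic vectors $\mathbf w_i\in L_i$ have rank
$$\min_{J\subseteq I}\Big(\dim\sum_{i\in J}L_i+|I\setminus J|\Big).\tag{3}$$

**Lemma 2.** *Suppose the design identifies, and $W\subseteq\mathbb C^k$ has dimension $r+j$ with $1\le j\le r$.*

*(a) For any choice of $\mathbf w_i\in W\cap K_i$, some $t$ of the $\mathbf w_i$ have rank less than $j$.*

*(b) If $1\le e\le r$, there are at least $t-e+1$ frames whose restricted row spaces $R_i|_W$ contain a common subspace of dimension $r+1$.*

*Proof.* (a) Suppose any $t$ of the $\mathbf w_i$ have rank at least $j$. Choose generic $r$-dimensional subspaces $P,P'\subset W$. Then $P+P'=W$, and any $t$ of the $\mathbf w_i$ span both $W/P$ and $W/P'$. Write $\mathbf w_i=\mathbf x_i-\mathbf x_i'$ with $\mathbf x_i\in P$ and $\mathbf x'_i\in P'$. Now add a generic $\mathbf u_i\in P\cap P'$ to both $\mathbf x_i$ and $\mathbf x_i'$.

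Among any $t$ of the $\mathbf x_i$, some $j$ form a basis of $P/(P\cap P')\cong W/P'$. Since $t\ge r$, there are $r-j$ further indices, and their generic $\mathbf u_i$ complete a basis of $P$. The same holds for $P'$. So $\mathbf X$ and $\mathbf X'$ are admissible and have equal measurements, while $P\ne P'$. This is a contradiction.

(b) Apply (a) to generic vectors in $L_i=W\cap K_i$. By (3) there is a set $J$ such that $L=\sum_{i\in J}L_i$ satisfies
$$\dim L+t-|J|\le j-1,\qquad |J|\le t.$$
The set $J$ is nonempty because $t\ge j$. Hence $\dim L\ge j-e$, and so $|J|\ge t-e+1$. The annihilator of $L$ in $W^*$ has dimension at least $r+1$, and it lies in $R_i|_W$ for every $i\in J$. ∎

Part (a) rules out three kinds of design, for every $N$.

- **Designs with $m\le r$.** Take $j=1$ and all $\mathbf w_i\neq0$.
- **Independent generic matrices with $m<2r\le k$.** Take $j=r$. The $\mathbf w_i$ can be chosen in general position in $W$.
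- **Designs with $r$ rows common to all frames and $m\le2r<k$.** Take $j=1$ and $W$ inside the kernel of the common rows.

The last case includes the scheme of [1] at these budgets. It does not conflict with the guarantee given there for a fixed $\mathbf X$.

When $m\le 3r/2$, rows that are shared on a generic $W$ must be shared on the whole space.

**Lemma 3.** *Suppose the design identifies and $r<m\le3r/2$. For each subspace $F\subset E$ with $\dim F<\kappa$, there are at least $t-e+1$ frames whose spaces $\bar R_i=(R_i+F)/F$ contain a common subspace of dimension $r+1$.*

*Proof.* Let $V\subseteq\mathbb C^k$ be the annihilator of $F$, so that $V^*=E/F$ and $\dim V>r$. If $\dim V\le2r$, use Lemma 2(b) with $W=V$.

Otherwise choose a generic $W\subset V$ of dimension $2r$. The restriction $V^*\to W^*$ is injective or surjective on each of the finitely many sums $\bar R_i+\bar R_{i'}$. For two frames supplied by Lemma 2(b), the image of this sum has dimension at most $2m-(r+1)<2r$. The restriction is therefore injective on the sum. So the common subspace of $W^*$ has the same preimage in $\bar R_i$ as in $\bar R_{i'}$. ∎

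### D. Measurements required

We say that $F\subseteq E$ *silences* frame $i$ if $\dim (R_i+F)/F\le r$. A silenced frame stays silenced when $F$ is enlarged.

**Theorem 2.** *(a) If $r<m\le 3r/2$, then $N^*\ge(t-e+1)\lceil\kappa/e\rceil$.*

*(b) If $r<m<2r\le k$, then*
$$N^*\ge\frac{(t-e+1)(k-2r+1)}{(2r-1)H},\qquad H=\sum_{\ell=r-e}^{r-1}\frac1\ell\le 1+\ln r.$$

*Proof.* (a) Suppose $\dim F<\kappa$. Lemma 3 gives $t-e+1$ frames that $F$ does not silence. Enlarging $F$ by $e$ dimensions inside their common subspace silences all of them. We repeat this until $\dim F\ge\kappa$, obtaining disjoint sets of frames. Thus any $F$ with $\dim F\le\kappa$ leaves at least
$$(t-e+1)\big\lceil(\kappa-\dim F)/e\big\rceil\tag{4}$$
frames unsilenced. Take $F=0$.

(b) Given $F$, put $\bar R_i=(R_i+F)/F$ and $\ell_i=2r-\dim\bar R_i\ge r-e$. Define
$$\Psi(F)=\sum_{i=1}^N\ \sum_{\ell=\ell_i}^{r-1}\frac1\ell,\qquad\text{so that}\quad 0\le\Psi(F)\le NH.$$
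We show that if $\dim F\le k-2r$, then $F$ can be enlarged by some $a\ge1$ dimensions so that $\Psi$ drops by at least $a(t-e+1)/(2r-1)$. Iterating from $F=0$ proves the bound.

Take a generic $W$ in the Grassmannian $\mathcal G$ of $2r$-dimensional subspaces annihilated by $F$. Lemma 2(b) gives a set $J$ of at least $t-e+1$ frames with $\ell_i\le r-1$. It also gives functionals $\phi_i\in\bar R_i$, $i\in J$, with the same nonzero restriction to $W$. We claim that
$$\sum_{i\in I}\ell_i\le2r-1\quad\text{whenever the }\phi_i,\ i\in I,\text{ are independent.}\tag{5}$$
Consider all pairs consisting of an independent tuple in $\prod_{i\in I}\bar R_i$ and a member of $\mathcal G$ on which its entries agree. They form a variety of dimension at most
$$\sum_{i\in I}\dim\bar R_i+\dim\mathcal G-2r(|I|-1)=\dim\mathcal G+2r-\sum_{i\in I}\ell_i.$$
Its nonempty fibres over $\mathcal G$ have positive dimension, since a tuple can be scaled. It can therefore cover a generic $W$ only if (5) holds.

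Order $J$ by nonincreasing $\ell_i$, and select a basis $\phi_{i_1},\dots,\phi_{i_f}$ of the span of the $\phi_i$ greedily in this order. Let $g_a$ be the sum of $1/\ell_i$ over the frames preceding $i_{a+1}$, or over all of $J$ if $a=f$. Put $g_0=0$, $\ell_{i_{f+1}}=0$ and $\gamma=\max_a g_a/a$. Then
$$|J|\le\sum_a\ell_{i_a}(g_a-g_{a-1})=\sum_a(\ell_{i_a}-\ell_{i_{a+1}})g_a\le\gamma\sum_a\ell_{i_a}\le\gamma(2r-1).$$
For a maximizing $a$, adjoin $\phi_{i_1},\dots,\phi_{i_a}$ to $F$. This raises $\ell_i$ for every frame counted in $g_a$, so $\Psi$ drops by at least $g_a=a\gamma$. ∎

For $n=k$ and $r<m\le 3r/2$, Theorems 1 and 2(a) give
$$N^*=t\left\lceil\frac{k-r}{m-r}\right\rceil+O_{r,k}(1).$$
For $m=r+1$ we now find the remainder exactly. Every one of the $r\binom\kappa2$ spare frames in the staircase is needed.

**Theorem 3.** *Let $m=r+1$. For every identifying design with $N<t(\kappa+1)$ there is a chain*
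$$0=B_0\subset B_1\subset\dots\subset B_\kappa=E,\qquad\dim B_l=r+l\quad(l\ge1),$$
*such that, for each $l\ge1$, at least $t+r(l-1)$ frames have $R_i\subseteq B_l$ and $R_i\not\subseteq B_{l-1}$. Consequently, if $n=k$ and $t\ge r\binom\kappa2$, then*
$$N^*=t(k-r)+r\binom{k-r}2.$$

*Proof.* Lemma 3 applies because $r\ge2$. It says that whenever $\dim F<\kappa$, at least $t$ frames are not silenced by $F$ and have the same space $R_i+F$. We call such a set a *class modulo $F$*. By (4) and the assumption on $N$,
$$\text{any $F$ with $\dim F\le\kappa$ silences fewer than $t(\dim F+1)$ frames.}\tag{6}$$

Fix $F_0\subset E$ of dimension $f$, and let $\bar R_i$ be the image of $R_i$ in $E/F_0$. A *block of depth* $d\ge1$ is a subspace of $E/F_0$ of dimension $r+d$. Consider a system of blocks $Q_1,\dots,Q_s$ with depths $d_1,\dots,d_s$ and total depth $\Delta$. It *covers* frame $i$ if $F_0$ silences the frame or $\bar R_i$ lies in some block. It is *full* if it covers at least $t(f+\Delta)$ frames. Fullness forces $f+\Delta\le\kappa$.

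If $G_a\subset Q_a$ has dimension $d_a$ for each $a$, then the preimage in $E$ of $G=\sum_aG_a$ silences every covered frame.

*Step 1: the blocks of a full system are linearly independent.* Otherwise there are $u_a\in Q_a$, not all zero, that sum to zero. Choose $G_a\ni u_a$. The preimage of $G$ has dimension at most $f+\Delta-1$ and silences at least $t(f+\Delta)$ frames, contrary to (6).

*Step 2: if $f+\Delta<\kappa$, a full system can be extended to another full system, either by adding a block of depth one or by enlarging one block by one dimension.* Let $Q'$ be a complement of $Q_1\oplus\dots\oplus Q_s$. Let $G$ be the common kernel of $r$ generic functionals on each summand $Q_a$ and $\dim Q'$ generic functionals on $Q'$. Then $G=\bigoplus_aG_a$ with $\dim G_a=d_a$.

Let $S$ be any of the finitely many sums of spaces $\bar R_i$. Apply (3) to the restrictions of these functionals to $S$. The minimum is attained by a set that contains all or none of the indices belonging to each $Q_a$, and all of those belonging to $Q'$. This gives
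$$\dim\frac{S+G}{G}=\min_{T\subseteq\{1,\dots,s\}}\left(r|T|+\dim\frac{S+Q_T}{Q_T}\right),\qquad Q_T=\sum_{a\in T}Q_a.\tag{7}$$

Take a class $J$ modulo the preimage of $G$. None of its frames is covered. For $S=\sum_{i\in J}\bar R_i$, the left side of (7) equals $r+1$. Since $2r>r+1$, a minimizing $T$ has at most one element.

- If $T=\emptyset$, then $\dim S=r+1$, and we add $S$ as a new block.
- If $T=\{a\}$, then $\dim(Q_a+S)=\dim Q_a+1$, and we replace $Q_a$ by $Q_a+S$.

In both cases $\Delta$ grows by one and at least $t$ more frames are covered.

*Step 3: for any $F_0$, a full system has at most one block.* Repeat Step 2 until $f+\Delta=\kappa$. The number $s$ of blocks never decreases. Step 1 then gives $sr+\kappa-f\le k-f$, so $s\le1$.

*Step 4: the chain.* Start with $F_0=0$ and the empty system, which is full. Steps 2 and 3 give $B_1\subset\dots\subset B_\kappa=E$, where $B_l$ has dimension $r+l$ and covers at least $tl$ frames. At least $t$ frames have $R_i=B_1$.

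*Step 5: the sizes of the stages.* Let $l\ge2$, and suppose that fewer than $t+r(l-1)$ frames have $R_i\subseteq B_l$ and $R_i\not\subseteq B_{l-1}$. Those with $\dim R_i\le r$ are always silenced. For each of the others, $R_i\cap B_{l-1}$ has dimension $r$.

The $(l-1)$-dimensional subspaces $F\subset B_{l-1}$ form a Grassmannian of dimension $r(l-1)$. The condition that $F$ meet a given $r$-dimensional subspace of $B_{l-1}$ nontrivially is one linear equation in Plücker coordinates. A complex projective variety of dimension $r(l-1)$ meets the intersection of any $r(l-1)$ hyperplanes. So some $F$ silences $r(l-1)$ of these frames, or all of them if there are fewer. It also silences every frame with $R_i\subseteq B_{l-1}$. Fewer than $t$ frames with $R_i\subseteq B_l$ remain unsilenced.

Take a class modulo this $F$, with common space $S=R_i+F$. By the last count, $S\ne B_l$. An unsilenced frame with $R_i\subseteq B_l$ has $R_i+F=B_l$, so no frame of the class has its row space in $B_l$. With $F_0=F$, the two blocks $B_l/F$ and $S/F$ therefore cover at least $tl+t$ frames. Each has depth one and $f=l-1$, so they form a full system. This contradicts Step 3.

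Adding the sizes of the stages shows that every identifying design has
$$N\ge t\kappa+\min\Big\{t,\ r\binom\kappa2\Big\}.$$
Theorem 1 attains this bound when $n=k$ and $t\ge r\binom\kappa2$. ∎

The exact formula needs large $t$. A different argument shows that the quadratic term persists under the hypothesis $t=r$ of [1], provided $\kappa$ is small.

**Theorem 4.** *If $m=r+1$ and $\kappa\ge4$, then $N^*>\min\{rt/\kappa,\ r\kappa^2/20\}$. In particular, for $t=r$, $n=k$ and $4\le\kappa\le(20r)^{1/3}$,*
$$r\kappa^2/20<N^*\le r\kappa(\kappa+1)/2.$$

*Proof.* The upper bound is Theorem 1. Suppose an identifying design has $N\le\min\{rt/\kappa,\ r\kappa^2/20\}$. Enlarging row spaces preserves identification on $\mathbb C^k$, so we may assume $\dim K_i=\kappa-1$. Put $\beta=\lfloor\kappa/2\rfloor-1\ge\kappa/5$.

Build a subspace $V$ greedily from $V=0$, writing $a_i=\dim(K_i\cap V)$. As long as some $\mathbf w\notin V$ lies in $K_i$ for $t$ frames with $a_i\le\beta$, adjoin it to $V$. Each frame is used at most $\beta+1$ times. So the final dimension $v$ of $V$ satisfies $v\le N(\beta+1)/t\le r/2$.

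Choose $1\le b\le\min(\beta,v+1)$ such that $T=\{i:a_i=b\}$ has at most $N/\beta\le r\kappa/4$ elements. If $v<\beta$, take $b=v+1$; otherwise use the pigeonhole principle. Let $Y\subseteq\mathbb C^k$ be generic of codimension $b-1$, and put $V_0=V\cap Y$. Then
$$\dim V_0=v-b+1,\quad \dim(K_i\cap Y)=\kappa-b,\quad\dim(K_i\cap V_0)=\max(a_i-b+1,0).$$

Consider the spaces $W$ of dimension $r+2$ with $V_0\subseteq W\subseteq Y$. They form a Grassmannian of dimension
$$(r+1-v+b)(\kappa-b-1)\ge r\kappa/4\ge|T|.$$
For $i\in T$, the image of $K_i\cap Y$ in $Y/V_0$ has dimension $\kappa-b-1$, which is complementary to that of $W/V_0$. As in Step 5 above, some $W/V_0$ meets all these images nontrivially. For this $W$, we have $\dim(W\cap K_i)\ge2$ whenever $a_i\ge b$.

By Lemma 2(b), there are $t$ frames for which $W\cap K_i$ is one and the same line. These frames must have $a_i<b$, so $K_i\cap V_0=0$. Since $W\cap V=V_0$, the line is not in $V$. The greedy construction could then have continued, a contradiction. ∎

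Counting degrees of freedom gives only $N\ge r\kappa$ when $m=r+1$. Theorem 4 shows that no design stays within an absolute constant factor of this count for all $r$ and $k$.

Finally we consider the clustering of [1], which is more economical than the staircase when $t=r$ and $k$ is large.

**Theorem 5.** *Let $r<m<k$.*

*(a) A design made of $q$ clusters of $t$ identical matrices can identify only if $q>(r+1)(k-r-1)/e$. Such an identifying design exists if $q>(r+1)(M-r-1)/e$.*

*(b) If also $e\le r$, then $N^*\le14\,trM/e^2$.*

*Proof.* (a) Necessity uses the Schubert calculus argument of [7]. We may assume that each kernel has codimension $m$. The $(r+1)$-dimensional subspaces of $\mathbb C^k$ that meet it nontrivially form a Schubert variety of class $\sigma_e$, with $e\le k-r-1$. By Pieri's rule, $\sigma_e^q\ne0$ if $qe\le(r+1)(k-r-1)$: fill the rectangle row by row, $e$ boxes at a time. Some $W$ then meets all $q$ kernels nontrivially, contrary to Lemma 2(a) with $j=1$.

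For sufficiency, measure cluster $c$ by $\mathbf D_m(\tau_c)\mathbf C$, with distinct nodes. This reveals $\mathbf D_m(\tau_c)U$. Let $\widehat U\supseteq U$ be the intersection of the preimages of these spaces. Suppose $\dim\widehat U\ge r+j$, where $1\le j\le e$. Then an $(r+j)$-dimensional subspace of $\widehat U$ meets each $\ker\mathbf D_m(\tau_c)$ in dimension at least $j$, and Lemma 1 gives
$$qj\le\frac{(r+j)(M-r-j)}{e-j+1}.\tag{8}$$
Taking $j=1$ shows that $\widehat U=U$ under the stated condition.

(b) Take $j=\lceil e/2\rceil$ and $q=\lfloor8rM/e^2\rfloor+1$. Then (8) fails, so $\dim\widehat U<r+j$. Add $t+\lfloor4rM/e\rfloor$ frames measured by $\mathbf D_m(\tau_i)\mathbf C$, with distinct nodes. By Lemma 1, at least $t$ of these maps $\mathbf D_m(\tau_i)$ are injective on $\widehat U$, and the corresponding frames span $U$. The total is at most $9trM/e^2+5trM/e^2$ frames. ∎

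For $t=r\ll k$, a clustered design thus needs order $r^2k/(m-r)$ frames in the worst case. The count of [1] for a fixed matrix is $2rk/(m-r)$.

## III. Algorithm

The proof of Theorem 1 gives a decoder. Start with $\mathbf P=\mathbf I_r$, and perform three steps at each stage $l$.

1. Select $t$ frames of the stage for which $\mathbf D_r(\tau_i)\mathbf P$ is invertible.
2. Apply $\mathbf P(\mathbf D_r(\tau_i)\mathbf P)^{-1}$ to the top block of (1), and append the bottom block.
3. Replace $\mathbf P$ by a basis of an $r$-dimensional space containing the resulting vectors.

If $n>2k$, apply Prony's method to each column of the final $\mathbf P$ to undo $\mathbf C$. The decoder uses polynomially many exact arithmetic operations.

## IV. Numerical results

The table evaluates our bounds for $r=4$, $n=k=44$ and $t=4000$. No simulation is involved.

| $m$ | Lower bound on $N^*$ | Upper bound on $N^*$ | Source |
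|---|---|---|---|
| $\le4$ | no design exists | – | Lemma 2 |
| 5 | 163,120 | 163,120 | Theorem 3 |
| 6 | 79,980 | 81,520 | Theorems 2(a) and 1 |
| 7 | 11,527 | 57,092 | Theorems 2(b) and 1 |
| 8 | 4,000 | 4,352 | $N\ge t$ and (2) |

Independent generic matrices fail for every $N$ when $m\le7$.

## V. Conclusion

Exactly $r+1$ measurements per frame are needed to determine the column space of every admissible matrix, given enough frames. Up to $m=3r/2$, every identifying design contains groups of frames with shared rows. For known support, $m=r+1$ and $t>r\binom{k-r}2$, the staircase uses the fewest possible frames, and its nested structure is forced.

The case $t=r\ll k$ is not settled for unrestricted designs. There, for $m\le3r/2$, we have only placed $N^*$ between the orders $rk/e$ and $r^2k/e^2$. For unknown support our lower bounds use $k$, while our constructions use up to $2k$. The constructions also use general linear measurements and exact arithmetic, and we make no claim about noise or Fourier-only sampling.
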